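# Differentially private exact recovery in nearly linear time with the optimal failure exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic block model (SBM), edges appear independently at rates that depend on hidden communities. Exact recovery asks for all of these communities. Nguyen and Vullikanti (2024) gave sufficient conditions for exact recovery under $(\epsilon,n^{-c})$ edge differential privacy in three SBMs of logarithmic degree. Their algorithms fail with probability $n^{-\Omega(1)}$ and run in polynomial time with high probability.

We show that, in every edge-labelled SBM of logarithmic degree with fixed positive parameters, the minimax failure probability under privacy is $n^{-E^*+o(1)}$ for an explicit exponent $E^*$. We give an algorithm that comes arbitrarily close to this exponent and runs in nearly linear time on every input. It needs only crude bounds on the parameters, and is not told the number of communities, their sizes or the edge rates. Both results also hold when several $(\epsilon,\delta)$ guarantees are required at once.

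## 1 Introduction

Community detection divides a network into groups of vertices with similar patterns of connection. The SBM (Holland et al., 1983) gives this task a ground truth. Its variants allow unequal communities, outliers and labelled edges.

Without privacy, exact recovery is well understood. For two equal communities with edge probabilities $a\log n/n$ and $b\log n/n$, the threshold is $\sqrt a-\sqrt b=\sqrt2$ (Abbe et al., 2016). In general it is given by the Chernoff–Hellinger divergence (Abbe and Sandon, 2015a; Yun and Proutiere, 2016). It can be reached in almost linear time without knowing the parameters (Abbe and Sandon, 2015b).

Edge differential privacy (DP) limits what the output reveals about any one link. Nguyen and Vullikanti (2024) obtained private exact recovery in the asymmetric, censored and general structure models by proving that a semidefinite program (SDP) is stable. Their running time is $n^{O(\log n)}$ on bad inputs. In the last two models this is also their bound when the rates are unknown. Cohen-Addad et al. (2026) reached nearly linear time for two equal communities, but need degrees $\Omega(\log^{3/2}n)$ when $\epsilon$ is constant and $\delta=n^{-c}$. *These results leave open whether private recovery is possible in nearly linear time at logarithmic degree, and how small its failure probability can be.*

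### 1.1 Our contributions

We answer both questions.

- **Optimal exponent.** Every private algorithm fails with probability at least $n^{-E^*-o(1)}$, even if it knows the model and has unlimited time (Theorem 1).
- **Nearly linear time.** For each $\zeta>0$, one private algorithm fails with probability at most $n^{-E^*+\zeta}$ in all models with parameters in $[\zeta,1/\zeta]$. Its worst-case running time is nearly linear (Theorem 2). In particular it reaches the information-theoretic threshold for private recovery.
- **No loss at finite $\epsilon$.** Nguyen and Vullikanti match the non-private threshold as $\epsilon\to\infty$. We match both the non-private threshold and the non-private exponent above an explicit constant $\epsilon$ (Corollary 1).

| Work | Model | Condition | Running time |
|---|---|---|---|
| Seif et al. (2022) | symmetric | sufficient | $n^{O(\log n)}$ or more |
| Chen et al. (2023) | binary symmetric | within a constant factor | polynomial |
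| Nguyen and Vullikanti (2024) | three variants | sufficient | polynomial w.h.p. |
| Cohen-Addad et al. (2026) | binary symmetric | degree $\Omega(\log^{3/2}n)$ | nearly linear |
| This paper | general, labelled | optimal threshold and exponent | nearly linear, worst case |

*Table 1: Exact recovery with constant $\epsilon$ and $\delta=n^{-c}$.*

The main difficulty is that an edge affects two vertices, so privatizing each vertex separately loses a factor of two in $\epsilon$. We remove this loss by a local reweighting that takes linear time.

The results have three limits. The algorithm needs $\delta>0$, although $c$ can be any constant. The polylogarithmic factor in its running time depends on $\zeta$ and is large. The lower bound lets community sizes vary by $n^{2/3}$, so for exactly known sizes we claim only the upper bound.

### 1.2 Related work

Seif et al. (2022) began the study of private exact recovery, using the stability mechanism (Dwork and Lei, 2009; Thakurta and Smith, 2013). Chen et al. (2023) gave the first polynomial-time algorithm for constant $\epsilon$, together with lower bounds. Chen, Sridharan and Steurer (2026) treat weak and almost exact recovery under pure DP. Klopp and Zadik (2026) and Marchis et al. (2026) treat node privacy. The latter also combine a Lipschitz score with rejection sampling.

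From Nguyen and Vullikanti we take the plan of using concentration conditions that survive $O(\log n)$ edits. Degree profiles come from Abbe and Sandon (2015a). Spectral clustering followed by local refinement is standard (Yun and Proutiere, 2016). Our weights are in the spirit of the inverse sensitivity mechanism (Asi and Duchi, 2020). The lower bound combines packing (Hardt and Talwar, 2010) with coupling (Acharya et al., 2021).

## 2 Preliminaries

**Stochastic block models.** Put $L=\log n$. A graph $G$ on $[n]$ with $m$ edge labels is a symmetric array $A_{uv}\in\{0,\dots,m\}$ with zero diagonal, where $0$ means no edge. Let $A^\ell$ be the indicator matrix of label $\ell$, and $|G|$ the number of edges.

A *model* $\theta=(k,\pi,Q_1,\dots,Q_m)$ consists of $k\ge2$, a probability vector $\pi$ on $[k]$, and symmetric $k\times k$ matrices $Q_\ell$. All entries are positive constants. Given $\sigma\in[k]^n$, the pairs are independent, with
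$$\Pr[A_{uv}=\ell]=Q_\ell(\sigma_u,\sigma_v)L/n .$$
We call $\sigma$ *balanced* if each class $i$ has size within $n^{2/3}$ of $\pi_in$.

The asymmetric and general structure models have $m=1$, with rate $a$ inside communities and $b$ elsewhere. Outliers form a class whose rates all equal $b$. The censored model has $k=m=2$, with rates $a(1-\xi),a\xi$ inside classes and the same rates exchanged across them, where $0<\xi<1/2$.

**Exact recovery.** Let $[\sigma]$ be the partition defined by $\sigma$. The *risk* of an algorithm $\mathcal A$ is
$$\mathcal R_n(\mathcal A,\theta)=\max_{\sigma\text{ balanced}}\Pr[\mathcal A(G)\ne[\sigma]].$$

**Privacy model.** Two graphs are neighbors if they differ at one pair. An algorithm is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(G)\in\mathcal S]\le e^\epsilon\Pr[\mathcal A(G')\in\mathcal S]+\delta$ for all neighbors $G,G'$ and all sets $\mathcal S$. A *budget* $\mathcal P$ is a finite nonempty set of pairs $(\epsilon,c)$ of positive constants. An algorithm is *$\mathcal P$-private* if it is $(\epsilon,n^{-c})$-DP for each pair in $\mathcal P$.

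**Profiles.** The profile $d_v(\sigma)\in\mathbb R_{\ge0}^{k\times m}$ of a vertex $v$ has entries $|\{u:\sigma_u=j,\ A_{uv}=\ell\}|/L$. Put $\mu_i(j,\ell)=\pi_jQ_\ell(i,j)$. For $x\ge0$ and any $z$, define
$$I_i(x)=\sum_{j,\ell}\Big(x_{j\ell}\log\frac{x_{j\ell}}{\mu_i(j,\ell)}-x_{j\ell}+\mu_i(j,\ell)\Big),\qquad 
\|z\|=\sum_j\max\Big\{\sum_\ell (z_{j\ell})_+,\sum_\ell(-z_{j\ell})_+\Big\}.$$
Editing a pair changes only the profiles of its endpoints, each by at most $1/L$ in this norm.

**Computation.** We use real arithmetic. Elementary functions, uniform and Gaussian samples, and convex programs of size independent of $n$ have unit cost. We rely on two published results.

**Fact 1** (Hajek et al., 2016, Theorem 5). *Let $X$ be a symmetric $n\times n$ matrix with zero diagonal and independent $[0,1]$-valued entries above it, of mean $O(L/n)$. For every constant $K$, $\|X-\mathbb EX\|_{\rm op}=O(\sqrt L)$ with probability at least $1-n^{-K}$.*

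**Fact 2** (Musco and Musco, 2015, Theorems 1 and 6). *Fix $k$. Given an $n\times O(n)$ matrix $X$, one can find in time $O((n+\mathrm{nnz}(X))L)$ a matrix $U$ with $k$ orthonormal columns such that, with at least constant probability, $\|X-UU^\top X\|_{\rm op}$ is at most twice the $(k+1)$-th singular value of $X$.*

## 3 Exact Recovery under Differential Privacy

**Definition 1.** Let
$$\Phi(u)=\int_0^u\max_{(\epsilon,c)\in\mathcal P}\frac{\mathbf 1\{s<c\}}{\epsilon}\,ds .$$
For a single pair, $\Phi(u)=\min\{u,c\}/\epsilon$. For $E\ge0$, let
$$\Gamma_\theta(E)=\min\Big[\|x-y\|-\Phi\big(1+E-I_i(x)\big)-\Phi\big(\min\{E,\,1+E-I_j(y)\}\big)\Big],\tag{1}$$
where the minimum is over $i\ne j$ and $x,y$ with $I_i(x),I_j(y)\le1+E$. The *failure exponent* is
$$E^*(\theta)=\inf\{E\ge0:\Gamma_\theta(E)\le0\}.$$

To interpret (1), suppose the target risk is $n^{-E}$. About $n^{1-I_i(x)}$ vertices of class $i$ have profile $x$, so each may be misplaced with probability only $n^{-(1+E-I_i(x))}$. After $L\|x-y\|$ edits, such a vertex looks like a member of class $j$ with profile $y$, and must be reliably placed there. Raising a probability from $n^{-u}$ to a constant takes $L\Phi(u)$ edits.

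Since $\Phi$ is concave and nondecreasing, $E^*$ is found by solving one convex program in $(x,y,E)$ for each pair $i\neq j$.

**Lemma 1.** (Proof in Appendix A) *For fixed $k$, $\Gamma_\theta(E)$ is continuous in $(\theta,E)$. It is positive for $E<E^*$ and negative for $E>E^*$. The function $E^*$ is finite and continuous.*

**Theorem 1.** (Proof in Appendix B) *For every model $\theta$ and every $\mathcal P$-private algorithm $\mathcal A$,*
$$\mathcal R_n(\mathcal A,\theta)\ge n^{-E^*(\theta)-o(1)}.$$
*If $\Gamma_\theta(0)<0$, then $\mathcal R_n(\mathcal A,\theta)\to1$.*

Let $D_{ij}=\max_{t\in[0,1]}\sum\big((1-t)\mu_i+t\mu_j-\mu_i^{1-t}\mu_j^t\big)$, with the sum over coordinates, and let $t_{ij}$ be a maximizer. Then $D=\min_{i\ne j}D_{ij}$ is the Chernoff–Hellinger divergence. Write $\|\cdot\|_*$ for the norm dual to $\|\cdot\|$, and put
$$\epsilon_0=\max_{i\ne j}\ \max\{t_{ij},1-t_{ij}\}\,\|\log(\mu_j/\mu_i)\|_* .$$

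**Corollary 1.** (Proof in Appendix B) *Every algorithm, private or not, has risk at least $n^{-(D-1)_+-o(1)}$. We have $E^*\le(D-1)_+$, with equality if every $\epsilon$ in $\mathcal P$ is at least $\epsilon_0$.*

We have $\epsilon_0=\frac12\log(a/b)$ for two equal communities, and $\epsilon_0\le\log(a/b)$ in the asymmetric and general structure models. In the censored model $t_{12}=1/2$, so $\epsilon_0\le\log\frac{1-\xi}\xi$. For a single pair $(\epsilon,c)$, the exponent does not depend on $c$ once $c\ge D$.

**Remark.** Theorem 2 of Nguyen and Vullikanti states that $c/\epsilon<a$ and $a(\sqrt{1-\xi}-\sqrt\xi)^2>1$ suffice in the censored model. This condition needs strengthening. It holds for $a=100$, $\xi=0.4$, $c=1$, $\epsilon=0.02$. However, $x=\mu_1$ and $y=\mu_2$ give $\Gamma_\theta(0)\le20-50<0$, so Theorem 1 rules out recovery.

The matching algorithm is built in three steps.

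**Step 1. Concentration becomes a score.** Each labelling receives a score that changes by at most $1/L$ per edit (Section 4.1).

**Step 2. Scores become probabilities.** The score and a product of vertex weights prescribe an output probability for each partition (Section 4.2).

**Step 3. The probabilities are sampled quickly.** All partitions of positive probability lie near one labelling, which a non-private method can find (Section 5).

## 4 Stability analysis

Fix $m$, $\mathcal P$ and $\zeta>0$. Let $\Theta$ be the set of models whose entries of $\pi$ and $Q_\ell$ lie in $[\zeta,1/\zeta]$ and for which $E^*\ge\zeta$. Then $k\le1/\zeta$, and $\Theta$ is compact by Lemma 1. For $\theta\in\Theta$ put $E=E(\theta)=E^*(\theta)-\zeta/2$.

For small $\beta>0$ define
$$\Phi_\beta(u)=\int_0^u\max\Big\{\beta,\ \max_{(\epsilon,c)\in\mathcal P}\frac{\mathbf 1\{s<c+\beta\}}{\epsilon-\beta}\Big\}ds,\qquad\Psi=\Phi_\beta^{-1}.$$
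As $\beta\to0$, $\Phi_\beta\to\Phi$ uniformly on bounded sets. By Lemma 1 and compactness, we can fix $\beta>0$ and $\eta\in(0,1)$ such that
$$\|x-y\|\ge\Phi_\beta(1+E-I_i(x))+\Phi_\beta(\min\{E,1+E-I_j(y)\})+8\eta\tag{2}$$
for all $\theta\in\Theta$ and all $i,j,x,y$ allowed in (1).

The function $\Psi$ is convex, increasing and Lipschitz, with finitely many linear pieces and $\Psi(0)=0$. In particular it is superadditive. For every $(\epsilon,c)\in\mathcal P$,
$$\Psi\text{ has slope at most }\epsilon-\beta\text{ on }\{\Psi\le c+\beta\}.\tag{3}$$
Set
$$\psi_0=\Psi'(0),\qquad\kappa=\Psi(\eta),\qquad\alpha=\frac{\kappa}{2(1+\kappa+\max_\Theta E)},\qquad R=1+\frac{1+\max_{\mathcal P}c}{\alpha\psi_0}.$$
From now on $n$ is large. Except in Lemma 4, all asymptotic estimates for the algorithm depend only on $m,\mathcal P,\zeta$.

### 4.1 The concentration score

The *depth* of $z$ in class $j$ is
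$$h_j(z)=\max_{y:\,I_j(y)\le1+E}\big[\Phi_\beta(\min\{E,1+E-I_j(y)\})-\|z-y\|\big].$$
It is continuous in $(\theta,z)$, by the argument of Lemma 1. Put $H=\Phi_\beta(E)$. The following properties come directly from the definition, (2) and the triangle inequality.

- **(H1)** $h_j$ is $1$-Lipschitz, $h_j\le H$, and $h_j(z)\le O(1)-\|z\|$.
- **(H2)** If $I_j(z)\le1+E$, then $h_j(z)\ge\Phi_\beta(\min\{E,1+E-I_j(z)\})$.
- **(H3)** If $i\ne j$, then $h_i+h_j\le-8\eta$.
- **(H4)** If $i\ne j$ and $I_i(z)\le1+E$, then $h_j(z)\le-8\eta-\Phi_\beta(1+E-I_i(z))$.

Take a $1/L$-net, in the maximum norm, of the models with entries in $[\zeta,1/\zeta]$. Choose it of size $L^{O(1)}$ and closed under renaming classes. Let $\Theta_n$ be its intersection with $\Theta$.

A *candidate* is a pair $(\sigma,\theta)$ with $\theta\in\Theta_n$ and class sizes within $2n/L$ of $\pi n$. For a candidate and a graph, define
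$$t_v=h_{\sigma_v}(d_v(\sigma)),\qquad Z=\sum_vn^{-(1-I_{\sigma_v}(d_v(\sigma)))_+},\qquad\lambda=\max_\ell\|A^\ell-M^\ell\|_{\rm op},$$
where $M^\ell_{uv}=Q_\ell(\sigma_u,\sigma_v)L/n$ for all $u,v$.

The algorithm can only approximate $\lambda$. We therefore fix an arbitrary table $\tilde\lambda(G,\sigma,\theta)$, invariant under renaming, with $|\tilde\lambda-\lambda|\le\lambda/L^2$. All estimates hold uniformly over such tables.

**Definition 2.** The *score* of a candidate is
$$T=\min\Big\{\min_vt_v,\quad H-\frac12\sum_v(-t_v)_+,\quad\frac{n^{\kappa/8}-Z}{2L},\quad\frac{L^{3/4}-\tilde\lambda}{L^{2/3}}\Big\}.$$
The candidate is *admissible* if $T>-R$.

Put $\chi_v=\min\{1,(-t_v)_+/\eta\}$. If a candidate is admissible, the four terms give, in order,
$$\text{all degrees are }O(L),\qquad\sum_v\chi_v=O(1),\qquad Z\le2n^{\kappa/8},\qquad\lambda\le2L^{3/4}.\tag{4}$$

**Lemma 2.** (Proof in Appendix C) *For each candidate, $\max\{T,-R\}$ differs by at most $1/L$ on neighboring graphs.*

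### 4.2 Output probabilities

Let $\tilde d_v$ be the profile of $v$ when each edge $uv$ is counted with weight $1-\chi_u$. Define
$$\Delta_v=\big(-h_{\sigma_v}(\tilde d_v)-2\eta\big)_+,\qquad W=\prod_vn^{-\Psi(\Delta_v)},\qquad
F(t)=\begin{cases}1-\frac12n^{-\Psi(t)},&t\ge0,\\[2pt] \frac12n^{\psi_0t},&t<0.\end{cases}$$
For an admissible candidate, (4) gives $\|\tilde d_v-d_v(\sigma)\|=O(1/L)$. Hence $W=1$ whenever $T\ge-\eta$.

**Definition 3.** For a partition $S$, let $p_G(S)$ be the maximum of $\min\{F(T),W\}$ over admissible candidates with $[\sigma]=S$. It is $0$ if there are none. Let $p_G(\perp)=1-\sum_Sp_G(S)$.

Lemma 6 below shows that $p_G$ is a probability distribution for every $G$.

**Lemma 3.** (Complete proof in Appendix C) *Let $(\epsilon,c)\in\mathcal P$, and let $G,G'$ differ at the pair $\{u,w\}$. Suppose a candidate is admissible on both graphs, and $\Psi(\Delta_u),\Psi(\Delta_w)\le c+\beta/2$ on $G$. Then $\log W$ differs by at most $\epsilon-\beta+o(1)$ on the two graphs.*

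**Proof sketch.** A vertex that contributes to $W$ has $\chi_v=1$, so all other vertices ignore their edges to it. An edge therefore acts directly on at most one factor.

**Lemma 4.** (Proof in Appendix C) *Fix $\theta^*\in\Theta$ with $E^*(\theta^*)>\zeta$. If $G$ is drawn from $\theta^*$ with balanced labels $\sigma^*$, then $\mathbb E[1-p_G([\sigma^*])]\le n^{-E(\theta^*)+o(1)}$.*

## 5 Nearly-linear-time algorithm

We first locate the admissible candidates by a non-private procedure. Its result guides the sampling but does not change the distribution being sampled. Hats denote functions computed in the model $\hat\theta$.

**Lemma 5.** (Proof in Appendix D) *There is a procedure* Locate *that runs in time $(n+|G|)L^{O(1)}$ and returns a labelling $\hat\sigma$ and a model $\hat\theta\in\Theta_n$. If $G$ has an admissible candidate, then with probability $1-e^{-\Omega(L^2)}$:*

1. *Every admissible candidate has a renaming $(\tau,\theta)$ such that $\theta$ has the same $k$ as $\hat\theta$, $\theta=\hat\theta+o(1)$, and $\tau$ differs from $\hat\sigma$ at $O(1)$ vertices.*
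2. *$\hat h_j(d_v(\hat\sigma))\le\hat h_{\hat\sigma_v}(d_v(\hat\sigma))+o(1)$ for all $v$ and $j$.*

We say that Locate *succeeds* if these conclusions hold or no candidate is admissible.

**Algorithm 1.**

1. Compute $(\hat\sigma,\hat\theta)=\text{Locate}(G)$.
2. Put $J_v=(1-\hat I_{\hat\sigma_v}(d_v(\hat\sigma)))_+$ and $\rho_v=n^{-\kappa/4-J_v}$. Let $q$ be the product distribution in which $v$ takes each label other than $\hat\sigma_v$ with probability $\rho_v$.
3. With probability $p_G([\hat\sigma])$, output $[\hat\sigma]$ and stop.
4. Draw $\tau\sim q$. If $\tau$ differs from $\hat\sigma$ at between $1$ and $L$ vertices, output $[\tau]$ and stop with probability
$$\min\Big\{1,\ \frac{p_G([\tau])}{(1-p_G([\hat\sigma]))\,q(\tau)}\Big\}.$$
5. Output $\perp$.

**Lemma 6.** (Complete proof in Appendix D) *For every $G$, given that* Locate *succeeds, the output of Algorithm 1 has distribution $p_G$. Moreover, choose for each $S$ with $p_G(S)>0$ a candidate attaining $p_G(S)$. Summing over these, for every vertex $u$,*
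$$\sum_SW^{1-\alpha}\le2,\qquad\sum_S\prod_{v\ne u}n^{-\Psi(\Delta_v)}\le\frac2\zeta.\tag{5}$$
*If $T^*$ is the maximum of $-R$ and the scores of all candidates, then*
$$p_G(\perp)=(1+o(1))(1-F(T^*)).\tag{6}$$

**Proof sketch.** Each vertex where $\tau$ differs from $\hat\sigma$ contributes to $W$ a factor polynomially smaller than $\rho_v$. So $q$ dominates the target probabilities.

**Lemma 7.** (Proof in Appendix D) *Sampling from $p_G$ is $(\epsilon-\beta/2,\ o(n^{-c}))$-DP for every $(\epsilon,c)\in\mathcal P$.*

**Theorem 2.** (Proof in Appendix D) *For every $m$, $\mathcal P$ and $\zeta>0$, there is an algorithm $\mathcal A$ with the following properties.*

1. *It is $\mathcal P$-private on all graphs.*
2. *It runs in time $(n+|G|)(\log n)^{O(1)}$ on every graph.*
3. *For every model $\theta$ with entries in $[\zeta,1/\zeta]$ and all large $n$,*
$$\mathcal R_n(\mathcal A,\theta)\le n^{-E^*(\theta)+\zeta}.$$

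Taking $\zeta$ small gives private exact recovery in nearly linear time whenever $\Gamma_\theta(0)>0$. By Theorem 1, no private algorithm achieves it when $\Gamma_\theta(0)<0$.

## 6 Conclusion

We determined the minimax failure exponent of edge-private exact recovery in labelled SBMs. Neither a nearly linear time limit nor unknown parameters lowers it. We leave open the behavior at $\Gamma_\theta(0)=0$, the exponent for exactly known class sizes, and whether nearly linear time is possible with $\delta=0$.

## Appendix A. The exponent and the profiles

**Proof of Lemma 1.** The function $I_i(x)$ is continuous in $(\theta,x)$, convex and coercive in $x$, and zero at $\mu_i$. Moving a point of $\{I_i\le1+E\}$ slightly toward $\mu_i$ makes the inequality strict. Hence these compact sets vary continuously with $(\theta,E)$, and so does the minimum (1).

For large $E$ the choice $x=y=\mu_i$ is allowed, so $E^*$ is finite. Positivity below $E^*$ holds by definition.

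By continuity $\Gamma_\theta(E^*)\le0$. Let $i,j,x,y$ attain this value, and let $E>E^*$. If $x=y$, the objective at $E$ is at most $-\Phi(E-E^*)<0$. Otherwise, move $x$ slightly toward $y$, increasing $I_i(x)$ by less than $E-E^*$. The distance strictly decreases, and neither $\Phi$ term is smaller than it was at $E^*$. Thus $\Gamma_\theta(E)<0$. These strict signs and the continuity of $\Gamma$ imply that $E^*$ is continuous. ∎

Let $P_i(x)$ be the probability that independent Poisson variables with means $L\mu_i$ take the values $Lx$. By Stirling's formula, $P_i(x)=n^{-I_i(x)+o(1)}$, uniformly over bounded $x\ge0$ with $Lx$ integral. There are $L^{O(1)}$ such $x$.

**Lemma 8.** *Let $\sigma$ be balanced and $r$ fixed. Uniformly over distinct vertices $v_1,\dots,v_r$ and bounded profiles $x_1,\dots,x_r$,*
$$\Pr[d_{v_s}(\sigma)=x_s\text{ for all }s]=(1+o(1))\prod_sP_{\sigma_{v_s}}(x_s).$$
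*Let $f_1,\dots,f_k$ take values in $[0,1]$ and vanish outside a fixed bounded set. Put $Y=\sum_vf_{\sigma_v}(d_v(\sigma))$ and $\nu=\sum_v\sum_xf_{\sigma_v}(x)P_{\sigma_v}(x)$. Then $\mathbb EY^r=O((1+\nu)^r)$. If $\nu\to\infty$, then $Y/\nu\to1$ in mean square.*

**Proof.** The edges from the $v_s$ to the remaining vertices are independent. For each $v_s$ and class $j$, the label counts are multinomial with $\pi_jn+O(n^{2/3})$ trials. At counts of size $O(L)$, the multinomial and Poisson probabilities have ratio $1+O(Ln^{-1/3})$.

An edge among $v_1,\dots,v_r$ occurs with probability $O(L/n)$. Such edges lower each required count by at most $r$. Lowering a count by one multiplies its Poisson probability by the ratio of the count to the mean, which is $O(1)$. This proves the first claim.

Now expand $Y^r$ according to which indices coincide, and use $f_i^s\le f_i$ for $s\ge1$. This gives the moment bound. It also gives $\mathbb EY=(1+o(1))\nu$ and $\mathbb EY^2\le(1+o(1))(\nu+\nu^2)$, which imply the last claim. ∎

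## Appendix B. Lower bound

**Lemma 9.** *Let $\mathcal A$ be $\mathcal P$-private, and fix $u$ and $0\le t<\Phi(u)$. If $\Pr[\mathcal A(G)\in\mathcal S]\le n^{-u}$ and $G'$ is within $tL$ edits of $G$, then $\Pr[\mathcal A(G')\in\mathcal S]=o(1)$, uniformly in $G,G',\mathcal S$.*

**Proof.** Choose $u'\in(0,u)$ with $\Phi(u)-\Phi(u')\ge t$. Split $[u',u]$ at the values of $c$ in $\mathcal P$. On each resulting interval $[s',s]$, either $\Phi$ is constant, or it has slope $1/\epsilon$ for a pair $(\epsilon,c)\in\mathcal P$ with $c\ge s$.

In the second case, after at most $N=\lceil L(\Phi(s)-\Phi(s'))\rceil$ edits, a probability bounded by $n^{-s+o(1)}$ is bounded by
$$e^{\epsilon N}\big(n^{-s+o(1)}+Nn^{-c}\big)\le n^{-s'+o(1)}.$$
In the first case $N=0$, and the bound $n^{-s'+o(1)}$ is trivial. Chaining the intervals covers at least $tL$ edits and gives the bound $n^{-u'+o(1)}$. ∎

**Proof of Theorem 1.** Let $E\ge0$ satisfy $\Gamma_\theta(E)<0$. Choose $i,j,x,y$ with
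$$\|x-y\|<\Phi(u_x)+\Phi(u_y),\qquad u_x=1+E-I_i(x),\quad u_y=E-(I_j(y)-1)_+ .$$
Moving $x,y$ slightly toward $\mu_i,\mu_j$, we may assume $I_i(x),I_j(y)<1+E$. Keep $u_x,u_y$ fixed from here on, and round $x,y$ to multiples of $1/L$. Put
$$\nu_x=n\pi_iP_i(x)=n^{u_x-E+o(1)},\qquad\nu_y=n\pi_jP_j(y)=n^{1-I_j(y)+o(1)}.$$

Draw the labels $\sigma$ independently from $\pi$, and then draw $G$. Let $\varphi(\sigma,G)=\Pr[\mathcal A(G)\ne[\sigma]]$, with probability over the coins of $\mathcal A$. Hoeffding's inequality gives $\mathbb E\varphi\le\mathcal R_n+e^{-\Omega(n^{1/3})}$.

*Coupling.* Choose a uniform vertex $v$. Draw the other labels and the graph without $v$, conditioned on the labelling being balanced for every value of $\sigma_v$. This event has probability $1-o(1)$. Complete the sample in two ways. In $(\sigma^x,G^x)$, the vertex $v$ has label $i$ and a uniformly random row of profile $x$. In $(\sigma^y,G^y)$, it has label $j$ and a uniformly random row of profile $y$.

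The two rows can be coupled to differ in $L\|x-y\|$ places. Within each class, align the common edge labels, overlay the two surpluses, and apply one random permutation to both rows.

Let $N_y$ count the vertices with label $j$ and profile $y$. By Lemma 8, given the data away from $v$, the vertex $v$ is counted with probability $(1+o(1))\nu_y/n$. Its row is then uniform among those of profile $y$. Summing over $v$ gives
$$\mathbb E\,\varphi(\sigma^y,G^y)\le(1+o(1))\,\mathbb E[\varphi N_y;\ \sigma\text{ balanced}]/\nu_y.\tag{7}$$

Next, for each $v$, consider the event that $v$ has label $i$ and profile $x$, and that $\mathcal A$ outputs the true partition with $v$ moved to class $j$. For balanced $\sigma$ these events are disjoint, and each is a failure. Hence
$$\mathbb E\varphi\ge(1-o(1))\,\nu_x\Pr[\mathcal A(G^x)=[\sigma^y]].\tag{8}$$

*The exponent.* Take $E'>E>E^*$. Then $\Gamma_\theta(E)<0$ and $u_x,u_y>0$. Suppose that $\mathcal R_n\le n^{-E'}$ along a subsequence. By Hölder's inequality and Lemma 8, the right side of (7) is
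$$O\big(n^{-E'(1-1/r)}(1+1/\nu_y)\big).$$
This is $o(n^{-u_y})$ for a large fixed $r$. So $\varphi(\sigma^y,G^y)\le n^{-u_y}$ with probability $1-o(1)$.

For each such outcome of the coupling, $\mathcal A(G^x)$ equals $[\sigma^y]$ with probability greater than $n^{-u_x}$. Suppose not. A shortest path from $G^x$ to $G^y$ contains a graph within $t_xL$ edits of $G^x$ and $t_yL$ edits of $G^y$, for constants $t_x<\Phi(u_x)$ and $t_y<\Phi(u_y)$. On that graph, Lemma 9 gives probability $o(1)$ both to the output $[\sigma^y]$ and to its complement, which is impossible.

Now (8) gives $\mathbb E\varphi\ge n^{-E-o(1)}$, contradicting $E'>E$.

*The threshold.* Let $\Gamma_\theta(0)<0$ and take $E=0$. Then $u_y=0$ and $\nu_y\to\infty$. Suppose that $\mathcal R_n\le1-\Omega(1)$ along a subsequence. By Lemma 8, the right side of (7) is at most $\mathbb E\varphi+o(1)$. So, with probability $\Omega(1)$ over the coupling, $\mathcal A(G^y)$ equals $[\sigma^y]$ with probability $\Omega(1)$.

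Choose $u<u_x$ such that $\|x-y\|$ stays bounded away from $\Phi(u)$ from below. For the outcomes just described, Lemma 9 shows that $\mathcal A(G^x)$ equals $[\sigma^y]$ with probability greater than $n^{-u}$. Then (8) gives $\mathbb E\varphi\ge n^{u_x-u-o(1)}>1$, a contradiction. ∎

**Proof of Corollary 1.** Fix $i\ne j$, and write $t=t_{ij}$, $w=\log(\mu_j/\mu_i)$ and $z=\mu_i^{1-t}\mu_j^t$. Direct calculation gives $(1-t)I_i(z)+tI_j(z)=D_{ij}$. Also, $I_j(z)-I_i(z)$ is the derivative in $t$ of the function maximized in $D_{ij}$. That function is concave and vanishes at $0$ and $1$, so the derivative is zero. Thus $I_i(z)=I_j(z)=D_{ij}$.

Take a pair attaining $D$. For $E>(D-1)_+$, the choice $x=y=z$ makes (1) negative, so $E^*\le(D-1)_+$. With this choice $G^x=G^y$, and the proof of the exponent bound uses no privacy. This proves the first claim.

Now let $0\le E<D-1$, so that $t\in(0,1)$ for every pair. The gradients of $I_i$ and $I_j$ at $z$ are $tw$ and $-(1-t)w$. By convexity, all $x,y$ allowed in (1) satisfy
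$$\langle w,y-x\rangle\ge\frac{D-I_i(x)}t+\frac{D-I_j(y)}{1-t}.$$
Both numerators are positive, so $\epsilon_0\|x-y\|>(1+E-I_i(x))+(1+E-I_j(y))$. If every $\epsilon\ge\epsilon_0$, then $\Phi(u)\le u/\epsilon_0$, and hence $\Gamma_\theta(E)>0$. ∎

## Appendix C. Stability

**Proof of Lemma 2.** An edit changes two of the $t_v$, each by at most $1/L$. It changes two terms of $Z$, each by at most $1$. So each of the first three terms of $T$ changes by at most $1/L$.

For the fourth term, we may assume that the candidate is admissible on one of the graphs. By (4), both graphs then have degrees $O(L)$ and $\lambda=O(L^{3/4})$. Let $B,B'$ be the two versions of $A^\ell-M^\ell$. Their rows have Euclidean norm $O(\sqrt L)$.

Suppose $\|B\|_{\rm op}\ge L^{3/4}/2$, and let $z$ be a unit eigenvector for an eigenvalue of largest modulus. Then $|z_u|=|(Bz)_u|/\|B\|_{\rm op}=O(L^{-1/4})$ for every $u$. Therefore
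$$\|B'\|_{\rm op}\ge|z^\top B'z|\ge\|B\|_{\rm op}-O(L^{-1/2}).$$
The same holds with $B$ and $B'$ exchanged. So $\max\{\lambda,L^{3/4}/2\}$ changes by $O(L^{-1/2})$, and so does $\max\{\tilde\lambda,L^{3/4}/2\}$.

Replacing $\tilde\lambda$ by the latter quantity leaves $T$ unchanged, because the second term of $T$ is at most $H<L^{1/12}/2$. After this replacement, the fourth term changes by $O(L^{-7/6})\le1/L$. ∎

**Proof of Lemma 3.** Call $v$ *active* if $\Delta_v>0$ on at least one of the graphs. Then $t_v\le-2\eta+O(1/L)$ on both, so $\chi_v=1$ on both. By (4), there are $O(1)$ active vertices.

Among the $\chi_v$, only $\chi_u$ and $\chi_w$ change, each by at most $1/(\eta L)$. For $v\notin\{u,w\}$, the profile $\tilde d_v$ therefore changes by $O(L^{-2})$. The active vertices of this kind change $\log W$ by $O(1/L)$ in total.

If neither $u$ nor $w$ is active, their factors equal $1$. If both are active, the edited pair has weight zero in both profiles, and their factors do not change. If only $u$ is active, then $\Delta_u$ changes by at most $(1+o(1))/L$. So $\Psi(\Delta_u)\le c+\beta$ on both graphs, and (3) bounds the change in $L\Psi(\Delta_u)$ by $\epsilon-\beta+o(1)$. The case of $w$ is symmetric. ∎

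**Proof of Lemma 4.** Let $\theta$ be a net point within $1/L$ of $\theta^*$. By Lemma 1, $\theta\in\Theta_n$ for large $n$, so $(\sigma^*,\theta)$ is a candidate. We compute all quantities in $\theta$. This changes $E$, and $I_i$ on bounded sets, by $o(1)$. Write $I_v=I_{\sigma^*_v}(d_v(\sigma^*))$.

The following statements hold together with probability at least $1-n^{-E+o(1)}$.

1. *All $I_v\le1+E$.* By the Chernoff bound, all degrees are $O(L)$ except with probability $n^{-E-1}$. Apply Lemma 8 and a union bound over vertices and bounded profiles.
2. *$Z\le n^{\kappa/8}/2$.* Apply Lemma 8 to $f_i(x)=n^{-(1-I_i(x))_+}\mathbf 1\{I_i(x)\le1+E\}$. Then $Y=Z$ under statement 1, and $\nu\le n^{o(1)}$. Use Markov's inequality with a large fixed moment.
3. *$\lambda=O(\sqrt L)$.* Use Fact 1 and $\|\mathbb EA^\ell-M^\ell\|_{\rm op}=O(1)$.

On this event, (H2) gives $t_v\ge0$ for all $v$, and the last three terms of $T$ are at least $H$. Hence $T=\min_vt_v\geq 0$ and $W=1$. Using (H2) again,
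$$1-p_G([\sigma^*])\le n^{-\Psi(T)}\le n^{-E}+\sum_vn^{I_v-1-E}\,\mathbf 1\{I_v\le1+E\}.$$
By Lemma 8, each summand has expectation at most $n^{-1-E+o(1)}$. ∎

## Appendix D. Nearly-linear-time algorithm

**Proof of Lemma 5.** For any labelling $\sigma\in[k]^n$ and model $\theta\in\Theta_n$ with $k$ classes, define the *misfit*
$$\tilde\lambda/L+\max_i\big||\sigma^{-1}(i)|/n-\pi_i\big| .$$
Admissible candidates have misfit $O(L^{-1/4})$. By (2), $\|\mu_i-\mu_j\|\ge8\eta$ for $i\ne j$. So any two rows of $[Q_1|\cdots|Q_m]$ differ by $\Omega(1)$ in some entry.

*Identifiability.* Let $(\sigma,\theta)$ and $(\sigma',\theta')$ both have misfit $o(1)$. The matrices $M^\ell-M'^\ell$ have bounded rank and operator norm $o(L)$. Their Frobenius norms are therefore $o(L)$, which means
$$\sum_{\ell,u,v}\big(Q_\ell(\sigma_u,\sigma_v)-Q'_\ell(\sigma'_u,\sigma'_v)\big)^2=o(n^2).\tag{9}$$
For each class $i$ of $\sigma$, choose a class $f(i)$ of $\sigma'$ that meets it in $\Omega(n)$ vertices. Then (9) gives $Q_\ell(i,j)=Q'_\ell(f(i),f(j))+o(1)$. Row separation makes $f$ injective. By symmetry $k=k'$, and we rename classes so that $f$ is the identity.

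Again by row separation, each vertex with $\sigma_u\ne\sigma'_u$ contributes $\Omega(n)$ to (9). So there are $o(n)$ such vertices, and $\theta=\theta'+o(1)$.

*Initialization.* Put $X=[A^1|\cdots|A^m]$. For each $2\le k\le1/\zeta$, repeat the following $\lceil L^2\rceil$ times. Compute $U$ by Fact 2, and sample $k$ independent uniform vertices. Give each vertex the index of the sample whose row in $UU^\top X$ is nearest to its own. Once the $k\times k$ matrix $U^\top XX^\top U$ is formed, each distance takes constant time. Among all resulting labellings and all models in $\Theta_n$ with the matching $k$, let $(\sigma^0,\hat\theta)$ have least misfit.

Suppose $(\tau,\theta)$ is admissible, and consider a repetition with its value of $k$. The matrix $M=[M^1|\cdots|M^m]$ has rank at most $k$, and $\|X-M\|_{\rm op}=O(L^{3/4})$. When the guarantee of Fact 2 holds, $UU^\top X-M$ has rank at most $2k$ and squared Frobenius norm $O(L^{3/2})$.

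The rows of $M$ are constant on classes, and rows of different classes are at distance at least $\Lambda=\Omega(L/\sqrt n)$. Call a vertex *good* if its rows in $UU^\top X$ and $M$ are within $\Lambda/5$. All but $O(n/\sqrt L)$ vertices are good.

With probability $\Omega(1)$, the $i$-th sample is a good vertex of class $i$ for every $i$. Every good vertex then receives its label in $\tau$, and the resulting labelling has misfit $O(L^{-1/4})$ with $\theta$. Thus $(\sigma^0,\hat\theta)$ has misfit $O(L^{-1/4})$ with probability $1-e^{-\Omega(L^2)}$. Assume this from now on.

*Refinement.* Iterate
$$\sigma^{r+1}_v=\arg\max_j\hat h_j(d_v(\sigma^r)).$$
Take any admissible $(\tau,\theta)$, renamed by identifiability to agree with $(\sigma^0,\hat\theta)$. Let $e_r$ be the Hamming distance from $\sigma^r$ to $\tau$, so that $e_0=o(n)$.

As a vector indexed by $v$, coordinate $(j,\ell)$ of $d_v(\sigma^r)-d_v(\tau)$ equals $A^\ell z/L$, where $z\in\{0,\pm1\}^n$ has at most $e_r$ nonzero entries. We have $\|A^\ell z\|_2\le\lambda\sqrt{e_r}+O(Le_r/\sqrt n)$. Therefore
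$$\sum_v\|d_v(\sigma^r)-d_v(\tau)\|^2=O\big(e_r/\sqrt L+e_r^2/n\big).$$
While $e_r=o(n)$, at most $e_r/2$ vertices have a profile error greater than $\eta$. By (4), only $O(1)$ vertices have $t_v\le-\eta$. Every remaining vertex has $\hat h_{\tau_v}(d_v(\sigma^r))>-3\eta$, so it receives label $\tau_v$ by (H3).

Thus $e_{r+1}\le e_r/2+O(1)$, and $e_r=O(1)$ for $r\ge2L$. Return $\hat\sigma=\sigma^{r+1}$ for $r=\lceil2L\rceil$. This proves claim 1. Claim 2 follows because the profiles under $\sigma^r$ and $\hat\sigma$ differ by $O(1/L)$. Each round takes time $O(n+|G|)$. The cost of evaluating $\tilde\lambda$ is bounded in the proof of Theorem 2. ∎

**Proof of Lemma 6.** If no candidate is admissible, the output is $\perp$ and all claims are immediate. Otherwise fix a successful outcome of Locate, which exists by Lemma 5.

Let $\hat t$ be the maximum of $0$ and the scores of candidates with partition $[\hat\sigma]$. Put $g=\Psi(\hat t)$. Then
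$$1-p_G([\hat\sigma])\ge1-F(\hat t)=\tfrac12n^{-g}.\tag{10}$$
Write $x_v=d_v(\hat\sigma)$. These profiles are bounded, by (4).

If $\hat t>0$, it is attained by an admissible candidate $(\hat\sigma,\theta')$. Its renaming in Lemma 5 must be the identity, because all classes have size $\Omega(n)$. So $\theta'=\hat\theta+o(1)$. In all cases, therefore,
$$\hat t\le\big(\hat h_{\hat\sigma_v}(x_v)\big)_++o(1)\ \text{ for all }v,\qquad g\le E(\hat\theta)+o(1).\tag{11}$$

Let $(\tau,\theta)$ be admissible and renamed as in Lemma 5, and put $V_\tau=\{v:\tau_v\ne\hat\sigma_v\}$. Both $d_v(\tau)$ and $\tilde d_v$ are within $O(1/L)$ of $x_v$. By uniform continuity of $I$ and (4),
$$\sum_v\rho_v\le n^{-\kappa/4}\big(n^{o(1)}Z+|V_\tau|\big)=o(1).$$
Consequently $q(\tau)\ge\frac12\prod_{v\in V_\tau}\rho_v$.

*The cost of one disagreement.* Let $v\in V_\tau$, $i=\hat\sigma_v$ and $j=\tau_v$. We claim that
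$$\hat h_j(x_v)\le-4\eta-\Phi_\beta(g+J_v)+o(1).$$

- If $J_v>0$, this follows from (H4) and the second part of (11).
- If $J_v=0$ and $\hat h_i(x_v)\ge0$, it follows from (H3) and the first part of (11).
- If $J_v=0$ and $\hat h_i(x_v)<0$, then $\hat t=o(1)$. Claim 2 of Lemma 5 and (H3) give $2\hat h_j(x_v)\le-8\eta+o(1)$.

Hence $\Delta_v\ge\eta+\Phi_\beta(g+J_v)$, and superadditivity gives $\Psi(\Delta_v)\ge\kappa+g+J_v$. By the choice of $\alpha$, we have $\alpha(\kappa+g+J_v)\le\kappa/2+o(1)$. Therefore
$$n^{-(1-\alpha)\Psi(\Delta_v)}\le n^{-\kappa/5-g}\rho_v\qquad(v\in V_\tau).\tag{12}$$

*Sampling.* If $V_\tau\ne\emptyset$, then (10) and (12) give
$$W\le W^{1-\alpha}\le4n^{-\kappa/5}\,(1-p_G([\hat\sigma]))\,q(\tau).\tag{13}$$
So the ratio in line 4 of Algorithm 1 is less than $1$. Each $S$ with $p_G(S)>0$ has exactly one labelling within distance $L$ of $\hat\sigma$, since two of its labellings differ at $\Omega(n)$ vertices. Thus $S$ is output with probability exactly $p_G(S)$.

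*The sums.* Summing (13), and adding at most $1$ for $[\hat\sigma]$, gives the first bound in (5). By (12), the second sum is at most
$$\sum_{\tau\in[k]^n}\prod_{v\in V_\tau\setminus\{u\}}\rho_v\le k\prod_v(1+k\rho_v)\le\frac2\zeta .$$

*The output $\perp$.* Summing (13) also gives
$$(1-o(1))(1-p_G([\hat\sigma]))\le p_G(\perp)\le1-\max_Sp_G(S)\le1-p_G([\hat\sigma]).$$
If $T^*\ge-\eta$, a candidate with this score has $W=1$, so $\max_Sp_G(S)=F(T^*)$. Otherwise both $\max_Sp_G(S)$ and $F(T^*)$ are $o(1)$. This proves (6). ∎

**Proof of Lemma 7.** Fix $(\epsilon,c)\in\mathcal P$ and neighbors $G,G'$ that differ at $\{u,w\}$.

The function $\log F$ is $\psi_0L$-Lipschitz. This is clear for $t<0$. For $t>0$, its derivative is at most $L\Psi'(t)n^{-\Psi(t)}$. That is at most $\psi_0L$ on the first linear piece of $\Psi$, and $o(1)$ beyond it. Also $\psi_0\le\epsilon-\beta$ by (3).

For each $S$ with $p_G(S)>0$, fix a candidate attaining $p_G(S)$. Call $S$ *exceptional* if, on $G$, either $T\le-R+1$ or $\max\{\Psi(\Delta_u),\Psi(\Delta_w)\}>c+\beta/2$.

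In the first case, $p_G(S)\le F(T)^\alpha W^{1-\alpha}\le n^{-c-1}W^{1-\alpha}$. In the second, the factor of $W$ at $u$ or $w$ is at most $n^{-c-\beta/2}$. By (5), the exceptional partitions have total probability at most
$$2n^{-c-1}+(4/\zeta)\,n^{-c-\beta/2}=o(n^{-c}).$$

For every other $S$, Lemma 2 shows that the chosen candidate is admissible on $G'$, and that $\log F(T)$ changes by at most $\epsilon-\beta$. Lemma 3 bounds the change in $\log W$. Hence $p_G(S)\le e^{\epsilon-\beta/2}p_{G'}(S)$.

It remains to treat $\perp$. By Lemma 2, $T^*$ changes by at most $1/L$. If $\Psi((T^*)_+)>c+\beta/2$ on $G$, then $p_G(\perp)=o(n^{-c})$ by (6).

Otherwise, the derivative of $\log(1-F)$ has modulus at most $(\epsilon-\beta)L$ between the two values of $T^*$. For $t>0$ this is (3), and for $t<0$ the modulus is at most $\psi_0L$. So (6) gives $p_G(\perp)\le e^{\epsilon-\beta/2}p_{G'}(\perp)$. Summing over any set of outputs proves the lemma. ∎

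**Proof of Theorem 2.** If $n$ is below a constant depending on $m,\mathcal P,\zeta$, or if $\Theta_n$ is empty, output $\perp$. Otherwise run Algorithm 1, computing entries of the table $\tilde\lambda$ when they are first needed.

*Computing the table.* For $B=A^\ell-M^\ell$, estimate $\|B\|_{\rm op}$ by $\|B^rz\|_2^{1/r}$, where $r=\lceil L^5\rceil$ and $z$ is a fresh standard Gaussian vector. If $y$ is a unit eigenvector for an eigenvalue of largest modulus, then
$$|\langle y,z\rangle|\,\|B\|_{\rm op}^r\le\|B^rz\|_2\le\|z\|_2\,\|B\|_{\rm op}^r .$$
Except with probability $O(e^{-L^2})$, both $|\langle y,z\rangle|$ and $\|z\|_2$ lie in $[e^{-L^2},e^{L^2}]$. The relative error is then at most $L^{-2}$. We store each entry and reuse it for all renamings.

*Running time.* Multiplication by $B$ takes time $O(n+|G|)$, because $M^\ell$ has $O(1)$ constant blocks. To evaluate $p_G(S)$, fix one labelling of $S$ and scan $\Theta_n$. This suffices because the net is closed under renaming. Given $\tilde\lambda$, the values $T$ and $W$ take linear time. The algorithm evaluates $p_G$ at most twice and consults $L^{O(1)}$ table entries. With Lemma 5, this proves the time bound on every execution.

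*Privacy and risk.* For the analysis, draw the whole table in advance for all graphs, and replace each inaccurate entry by the exact $\lambda$. The run with this corrected table agrees with the actual run except with probability $e^{-\Omega(L^2)}$.

Conditionally on the corrected table, Lemmas 5 and 6 show that the output is within total variation distance $e^{-\Omega(L^2)}$ of $p_G$, for every $G$. Lemma 7 holds for each table, and hence after averaging over tables. The total variation errors add $(1+e^\epsilon)e^{-\Omega(L^2)}=o(n^{-c})$ to $\delta$. So the algorithm is $\mathcal P$-private.

If $E^*(\theta)\le\zeta$, the risk bound is trivial. Otherwise Lemma 4 bounds the risk by
$$n^{-E^*(\theta)+\zeta/2+o(1)}+e^{-\Omega(L^2)}\le n^{-E^*(\theta)+\zeta}.\qquad∎$$

**Remark.** In the general structure model one also wants to know which class holds the outliers. The proof leaves $\beta/2$ of each $\epsilon$ unspent. Use it to release the number of edges inside each output class, with Laplace noise of scale $2/\beta$. The outlier class has the lowest internal density, and it is identified except with additional probability $e^{-\Omega(n)}$.
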